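\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lto}{\rightsquigarrow}
\newcommand{\op}{_{\mathrm{op}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ROC}{\mathrm{ROC}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal Selection of Sparse Random Partial Correlation Graphs\\ with Proportionally Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for graphical model selection, such as CONCORD and the graphical lasso, are usually compared by their true and false positive rates, with a sample size $n$ comparable to the dimension $p$. We determine the best rates that any method can reach in this regime, for a random graph model. The precision matrix has unit diagonal and independent, identically distributed, centered edge weights of order $p^{-1/2}$, with a known bounded law. The data follow any Gaussian scale mixture, with no moment assumption. Suppose that the edge density is below an absolute constant, or that the density and the condition number satisfy an explicit inequality. We prove that, for every limit of $n/p$, the whole sample tells us exactly as much about an edge as one Gaussian observation of its weight. The noise level solves two scalar equations and does not depend on the tails of the data. This gives the optimal ROC curve, the optimal Frobenius risk and the mutual information. An algorithm that alternates entrywise and spectral shrinkage attains the first two to any fixed accuracy, in a number of iterations independent of $p$.
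\end{abstract}

\section{Introduction}

\subsection{Background}

A partial correlation graph is the pattern of non-zero entries of a precision matrix $\Omega$. The graphical lasso \cite{FHT} estimates it by penalizing the Gaussian likelihood. The CONCORD method \cite{KOR} was designed for data that need not be Gaussian, and minimizes
\[
-\log\det\Omega_D+\tfrac12\tr(\Omega S\Omega)+\lambda\|\Omega_X\|_1 .
\]
Here $S$ is the sample covariance matrix, and the subscripts $D$ and $X$ denote diagonal and off-diagonal parts. Oh, Dalal, Khare and Rajaratnam \cite{ODKR} solved this problem by alternating a matrix product with entrywise shrinkage. Their synthetic experiments have $n/p$ between $0.25$ and $1.25$ and edge densities between $0.2\%$ and $1\%$. Later work has scaled the approach much further \cite{HP,ACCORD}.

The statistical case for pseudo-likelihood includes simulations in which CONCORD has a better ROC curve than the graphical lasso on multivariate $t$ data \cite{KOR}. Such comparisons raise three questions. What is the best possible ROC curve? How much of it is lost when the data are not Gaussian? Can a short iteration of matrix operations and entrywise shrinkage reach it?

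Existing theory answers different questions. Information-theoretic bounds give the order of the sample size needed to recover the entire graph \cite{WWR,MVL}. Efficient inference for a single edge is available when the degrees are $o(\sqrt n/\log p)$ \cite{RSZZ}. To our knowledge, no exact limit over all methods was known when $n/p$ and the edge density are both fixed.

\subsection{The selection problem}\label{sec:model}

Let $\pi$ be a law on $\mathbb R$ with bounded support, mean zero and variance $\nu^2\in(0,1/4)$. Draw $\beta_{ij}=\beta_{ji}$ independently from $\pi$ for $i<j$, and set
\[
\Omega=I+B,\qquad B_{ij}=\beta_{ij}/\sqrt p,\qquad B_{ii}=0 .
\]
The edge density is $\varepsilon=1-\pi(\{0\})$. The spectrum of $\Omega$ converges to $[1-2\nu,1+2\nu]$, so $\nu<1/2$ is the full range in which $\Omega$ stays uniformly positive definite. Put $\Sigma=\Omega^{-1}$. On the event $\|B\|\op>\nu+\frac12$, whose probability tends to zero, put $\Sigma=I$ instead. We observe $\bY=(y_1,\dots,y_n)$, where
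\begin{equation}\label{eq:data}
y_l=\rho_lx_l,\qquad x_l=\Sigma^{1/2}z_l,\qquad z_l\overset{\text{iid}}{\sim}N(0,I),\qquad n/p\to\delta\in(0,\infty).
\end{equation}
The multipliers $\rho_l>0$ are independent of $(B,z_1,\dots,z_n)$ and have an arbitrary, unknown law. This covers Gaussian, contaminated Gaussian and multivariate $t$ data, including the Cauchy case. The law $\pi$ is fixed and known. These assumptions hold throughout.

We answer the three questions in this model, under the sparsity condition \eqref{eq:cond}. The condition holds for every $\nu<1/2$ when $\varepsilon$ is below an absolute constant. It also holds, for example, when $\varepsilon\le1\%$ and the limiting condition number of $\Omega$ is at most $9$. It places no restriction on $\delta$. Theorem \ref{thm:opt} shows that, for decisions about $\beta_{ij}$, the sample is asymptotically equivalent to the single number
\[
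\beta_{ij}+s_*^{-1/2}Z,\qquad Z\sim N(0,1),
\]
where $s_*$ depends only on $\pi$ and $\delta$. Thus the best ROC curve is that of a one-dimensional test, and heavy tails of the form \eqref{eq:data} cost nothing. Algorithm \ref{alg} computes this number for all edges. Its guarantee (Theorem \ref{thm:se}) holds without \eqref{eq:cond}; only the claim that no method does better uses that condition.

The closest results concern linear regression. Exact Bayes limits are known there for independent designs \cite{RP,BKMMZ} and, at high temperature, for rotationally invariant designs \cite{LFSW}. Universality results reach some structured designs that carry an independent random sign for each unknown \cite{DSL}. In our problem the $p(p-1)/2$ unknowns share one $n\times p$ data matrix, whose law depends on them, so these results do not apply.

We borrow several ideas. The algorithm has the form of expectation consistent inference \cite{OW} and of orthogonal or vector approximate message passing \cite{MP,RSF}. Its spectral step is a rotation-equivariant estimator of the kind studied in \cite{LP,BABP}, and its input is the spatial sign covariance matrix \cite{VKO}. Proving that an algorithm is optimal by an area identity goes back to coding theory \cite{MMU}; see also \cite{DAM}. Differentiating in the number of samples is central to \cite{RP}. We analyze the iterates with graph matrices \cite{AMP}, in the spirit of the diagram expansions in \cite{Male,JP,GJKP}. That an entrywise nonlinearity produces a semicircular matrix was observed in \cite{CS}. A state evolution with semicircular matrix iterates, for a different problem, appears in \cite{CE}.

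\section{Selection using entrywise and spectral shrinkage}

\subsection{The two shrinkage operators}

The entrywise operator comes from a scalar problem. For $\beta\sim\pi$, an independent $Z\sim N(0,1)$ and $s\ge0$, let
\[
\sy_s=s\beta+\sqrt s\,Z,\qquad \eta_s(y)=\E[\beta\mid\sy_s=y],\qquad m(s)=\E\Var(\beta\mid\sy_s),\qquad I_\pi(s)=I(\beta;\sy_s),
\]
with $\eta_0=0$. The function $\eta_s$ is bounded and Lipschitz. We use the identities $I_\pi'=m/2$ and $m'=-\E[\Var(\beta\mid\sy_s)^2]$, and their versions for vectors, in which variances become traces \cite{GSV,PP}. For a scalar function $\phi$, we write $\phi[H]$ for the matrix with zero diagonal and off-diagonal entries $\phi(\sqrt pH_{ij})/\sqrt p$. We write $\phi(H)$ when $\phi$ is applied to the eigenvalues.

The spectral operator comes from a problem in free probability \cite{AGZ}. Let $b,\xi,w$ be free with respect to a trace $\tau$. Here $b$ and $\xi$ are centered semicircular with variances $\nu^2$ and $1$, and $w$ has the Marchenko--Pastur law that is the limit of $p^{-1}\sum_{l\le n}z_lz_l^T$. For $t\ge0$ set
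\begin{equation}\label{eq:a}
\sigma=(1+b)^{-1},\qquad a=tb+\sqrt t\,\xi-\sigma^{1/2}w\sigma^{1/2}.
\end{equation}
Let $f_{t,\delta}(a)$ and $g_{t,\delta}(a)$ be the orthogonal projections in $L^2(\tau)$ of $b$ and $\sigma$ onto the functions of $a$. Define
\[
\cE(t,\delta)=\tau\big[(b-f_{t,\delta}(a))^2\big],\qquad \cK(t,\delta)=\tau\big[\log g_{t,\delta}(a)-\log\sigma\big].
\]
By Lemma \ref{lem:spec}, $f$ and $g$ are Lipschitz on the spectrum of $a$. We extend them to Lipschitz functions on $\mathbb R$, with $g>0$, that equal $0$ and $1$ outside a compact set. The Stieltjes transform of the semicircle law gives two constants that we will need:
\begin{equation}\label{eq:const}
\bar\sigma:=\tau(\sigma)=\frac{1-\sqrt{1-4\nu^2}}{2\nu^2}\in(1,2),\qquad
\chi(\nu):=\tau(\sigma^2)^2-1=\Big(\frac{\bar\sigma^2}{1-\nu^2\bar\sigma^2}\Big)^2-1 .
\end{equation}

\subsection{Choice of parameters}

There is no penalty or step size to tune. The parameters follow the recursion $s_0=0$, $t_k=\sT(s_k)$, $s_{k+1}=\sS_\delta(t_k)$, where
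\[
\sT(s)=\frac1{m(s)}-s-\nu^{-2},\qquad \sS_\delta(t)=\frac1{\cE(t,\delta)}-t-\nu^{-2}.
\]
We will see that $(s_k,t_k)$ increases to the smallest non-negative solution $(s_*,t_*)$ of
\begin{equation}\label{eq:fp}
m(s)=\cE(t,\delta)=\frac1{\nu^{-2}+s+t}.
\end{equation}
Edges are ranked by the scalar likelihood ratio $\Lambda_s(y)=\E[e^{\beta y-s\beta^2/2}\mid\beta\ne0]$.

\begin{algorithm}[h]
\caption{Alternating entrywise and spectral shrinkage}\label{alg}
\begin{algorithmic}
\STATE Input: data $\bY$, law $\pi$, ratio $\delta$, number of iterations $K$, cutoff $c$
\STATE Initialize: $\widetilde S=\bar\sigma\sum_{l=1}^ny_ly_l^T/|y_l|^2$, \ $H^{(0)}=0$
\FOR{$k=0,\dots,K-1$}
\STATE \textit{Entrywise step:} \ $L^{(k)}=\eta_{s_k}[H^{(k)}]/m(s_k)-H^{(k)}$
\STATE \textit{Spectral step:} \ $A^{(k)}=L^{(k)}-\widetilde S$, \quad $H^{(k+1)}=\big(f_{t_k,\delta}(A^{(k)})/\cE(t_k,\delta)-L^{(k)}\big)_X$
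\ENDFOR
\STATE Output: $\widehat\Omega=I+\eta_{s_K}[H^{(K)}]$ and the edges $\{i,j\}$ with $\Lambda_{s_K}(\sqrt pH^{(K)}_{ij})>c$
\end{algorithmic}
\end{algorithm}

\subsection{Computational complexity}

The numbers $s_k,t_k$ and the scalar functions do not depend on $p$ or on the data. Each iteration needs one symmetric eigendecomposition and ${\cal O}(p^2)$ evaluations of these functions. The total cost is ${\cal O}(np^2+Kp^3)$, the same order as $K$ iterations of CONCORD-ISTA \cite{ODKR} with dense matrix products.

\section{Convergence Analysis}

In this section we find the limiting law of the iterates. We use two lemmas, which are proved in the Supplementary Materials. The first collects the properties of the spectral problem.

\begin{lemma}\label{lem:spec}
\begin{enumerate}
\item[(a)] The functions $f_{t,\delta}$ and $g_{t,\delta}$ are Lipschitz, $g_{t,\delta}$ is bounded away from zero, and $b-f_{t,\delta}(a)$ is orthogonal to $tb+\sqrt t\xi$. The functions $\cE$ and $\cK$ are continuous on $[0,\infty)^2$, and $\cE$ is non-increasing in $\delta$. As $t\to\infty$, $\cK(t,\delta)\to0$ uniformly for bounded $\delta$.
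\item[(b)] The function $J(t,\delta)=\frac12\log(1+\nu^2t)+\int_0^\delta\cK(t,\delta')\,d\delta'$ satisfies $\partial_tJ=\cE/2$.
\item[(c)] The function $\sS_\delta$ is Lipschitz and non-decreasing, with values in $[\delta,\bar\sigma^2\delta]$. Put $\theta=\sS_\delta(t)\cE(t,\delta)$. For almost every $t$ we have $\sS_\delta'(t)\le\chi(\nu)\theta^2$, and also $\sS_\delta'(t)\le C_0\theta^{4/3}$ if $\theta<1/2$. The constant $C_0$ is absolute.
\end{enumerate}
\end{lemma}

The second lemma gives a limit space in which both kinds of shrinkage can be carried out. A \emph{network} is a multigraph with two ordered terminals, the source and the sink, built by series and parallel composition from single edges $e_0,e_1$ of two colors. Isomorphisms act on vertices and edges and preserve colors and terminals. Let $\cH$ be the real Hilbert space spanned by the networks, with $\la\alpha,\alpha'\ra$ equal to the number of isomorphisms from $\alpha$ to $\alpha'$. Let $\alpha^T$ be $\alpha$ with its terminals exchanged. The space $\cF=\mathbb R\mathbf 1\oplus\cH$ can be read in two ways.

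\emph{Entrywise reading.} A network is the parallel composition of a unique multiset of non-parallel networks. Regard the non-parallel networks as independent centered Gaussian variables of variance $\la\alpha,\alpha\ra$, and parallel composition as the Wick product. This identifies $\cF$ with the $L^2$ space of these variables \cite{Janson}.

\emph{Spectral reading.} A network is the series composition of a unique sequence of non-series networks. So $\cF$ is also the full Fock space over the span of the non-series networks. Let such a network $\alpha$ act as creation of $\alpha$ plus annihilation of $\alpha^T$. These operators generate a von Neumann algebra on which $\tau(x)=\la x\mathbf1,\mathbf1\ra$ is a trace, and we identify an operator $x$ with the vector $x\mathbf1$. Orthogonal vectors that satisfy $x=x^T$ and lie in the closed span of the non-series networks are free semicircular elements \cite{VDN}.

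Finally, $\cH=\mathcal G\oplus\mathcal N$, where $\mathcal G$ is spanned by $e_1$ and the series networks, and $\mathcal N$ by $e_0$ and the parallel networks. Elements of $\mathcal G$ are Gaussian in the first reading. Symmetric elements of $\mathcal N$ are semicircular in the second.

To connect $\cF$ with matrices, take independent $N(0,1)$ variables $\gamma^c_{uv}=\gamma^c_{vu}$, for $u<v$ and $c\in\{0,1\}$. If $\alpha$ has $v(\alpha)$ non-terminal vertices and $i\ne j$, put
\begin{equation}\label{eq:P}
P_\alpha(i,j)=p^{-v(\alpha)/2}\sum_\varphi\ :\!\!\prod_{\text{edges }uv\text{ of }\alpha}\gamma^{\mathrm{color}(uv)}_{\varphi(u)\varphi(v)}\!:\ .
\end{equation}
The colons denote the Wick product. The sum runs over injective labelings by $\{1,\dots,p\}$ that send the terminals to $i$ and $j$. Let $M_\alpha$ have zero diagonal and entries $P_\alpha(i,j)/\sqrt p$. Put $M_{\mathbf1}=I$, and extend linearly to finite combinations. For matrices write $\|X\|^2=\|X\|_F^2/p$. We write $X\lto x$ if, for every $\epsilon>0$, there is a finite combination $y$ with $\|x-y\|<\epsilon$ and $\limsup_p\mathbb P(\|X-M_y\|>\epsilon)<\epsilon$.

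\begin{lemma}\label{lem:calc}
Let $X_1\lto x_1,\dots,X_d\lto x_d$ be symmetric random matrices.
\begin{enumerate}
\item[(a)] Linear combinations pass to the limit, $x_l=x_l^T$, and $p^{-1}\tr(X_kX_l)\to\la x_k,x_l\ra$ in probability. If $x_l\in\cH$, deleting the diagonal of $X_l$ does not change its limit.
\item[(b)] Suppose that all $x_l\in\cH$. At a uniformly random pair $i\neq j$, the vector $(\sqrt p(X_l)_{ij})_{l\le d}$ converges in law to $(x_l)_{l\le d}$ in the entrywise reading. If $\phi$ is bounded and Lipschitz and $\phi(x_1,\dots,x_d)$ has mean zero, then $\phi[X_1,\dots,X_d]\lto\phi(x_1,\dots,x_d)$.
\item[(c)] Suppose that $x_1$ is a bounded operator in the spectral reading. If $\phi$ is a constant plus a compactly supported Lipschitz function, then $\phi(X_1)\lto\phi(x_1)$ in that reading.
\end{enumerate}
\end{lemma}

For Section \ref{sec:opt} we need a version of the algorithm with side information. Fix $r\in[0,1)$ and reveal each $\beta_{ij}$ independently with probability $r$. In the entrywise step, replace $\eta_{s_k}[H^{(k)}]_{ij}$ by $B_{ij}$ at revealed pairs. Replace $m$ by $(1-r)m$ in the algorithm, in $\sT$ and in \eqref{eq:fp}, and call the new map $\sT_r$. The case $r=0$ is Algorithm \ref{alg}.

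\begin{theorem}\label{thm:se}
In the model of Section \ref{sec:model}, fix $r\in[0,1)$ and $k\ge0$. Conditionally on $\beta_{12}$ not being revealed, $(\beta_{12},\sqrt pH^{(k)}_{12})$ converges in law to $(\beta,\sy_{s_k})$. Moreover,
\begin{equation}\label{eq:pred}
\frac2p\,\E\,\KL\big(N(0,\Sigma)\,\big\|\,N(0,g_{t_k,\delta}(A^{(k)}))\big)\to\cK(t_k,\delta).
\end{equation}
The pair $(s_k,t_k)$ increases to the smallest non-negative solution of \eqref{eq:fp}, and $\delta\le s_k\le\bar\sigma^2\delta$ for $k\ge1$.
\end{theorem}

In particular, for $k\geq1$ the estimate $H^{(k)}_{12}/s_k$ of $\Omega_{12}$ has an asymptotically normal error with standard deviation at most $(1+o(1))n^{-1/2}$. This is so even when $n$ is smaller than the degrees of the graph.

\begin{proof}
(a) The inputs. Generate $\beta_{ij}$ and the indicator that it is revealed as fixed measurable functions of $\gamma^0_{ij}$. Their Hermite expansions show that $B\lto b$, where $b\in\mathcal N$ is a function of $e_0$ with $\|b\|=\nu$. The matrix of centered indicators, divided by $\sqrt p$, converges in the same way.

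The matrix $W=p^{-1}\sum_lz_lz_l^T$ is orthogonally invariant. We can therefore couple it with a GOE matrix $G$, having off-diagonal entries $\gamma^1_{ij}/\sqrt p$, so that the two have the same ordered eigenvectors. Let $q$ be the increasing map from the semicircle law to the law of $w$. For bounded continuous $\phi$, $\|W-\phi(G)\|$ converges to $\|q(e_1)-\phi(e_1)\|$. By Lemma \ref{lem:calc}(c), $W\lto w:=q(e_1)$.

Lemma \ref{lem:calc}(c) also gives $\Sigma^{1/2}\lto\sigma^{1/2}$, and it applies to squares of matrices with bounded operator norm. The product $X\circ Y=(XY+YX)/2$ is a linear combination of squares, and $XYX=2X\circ(X\circ Y)-X^2\circ Y$. Hence $\Sigma^{1/2}W\Sigma^{1/2}\lto\sigma^{1/2}w\sigma^{1/2}$. The multipliers $\rho_l$ cancel in $\widetilde S$, and $\max_l\big||x_l|^2/p-\bar\sigma\big|\to0$ in probability by Gaussian concentration. So $\widetilde S$ has the same limit.

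(b) One step. Both steps reduce to the following computation. Let $u=cb+\zeta$, where $\zeta\perp b$ and $\|\zeta\|^2=c$. Suppose that $b-\hat b$ is orthogonal to $\hat b$ and to $u$, and let $\mu=\|b-\hat b\|^2>0$. Put $u'=\hat b/\mu-u$ and $c'=1/\mu-c-\nu^{-2}$. From $\la\hat b,b\ra=\nu^2-\mu$ and $\la\hat b,u\ra=c\nu^2$ we get
\[
\la u',b\ra=\la u',\hat b\ra=c'\nu^2,\qquad \la u',u\ra=cc'\nu^2,\qquad \|u'\|^2=c'^2\nu^2+c'.
\]
Therefore
\begin{equation}\label{eq:step}
u'=c'b+\zeta',\qquad\|\zeta'\|^2=c',\qquad\zeta'\perp b,\qquad\zeta'\perp\zeta .
\end{equation}

(c) Induction. We show that $H^{(k)}\lto s_kb+\zeta$ with $\zeta\in\mathcal G$ and $\|\zeta\|^2=s_k$. This is trivial for $k=0$. Assume it for $k$.

In the entrywise reading, $\zeta$ is Gaussian and independent of $e_0$. So the entrywise shrinkage, evaluated in the limit, gives the conditional mean $\hat b$ of $b$ given $s_kb+\zeta$ and the side information. It has mean zero and squared error $(1-r)m(s_k)$. By Lemma \ref{lem:calc}(b) and \eqref{eq:step}, $L^{(k)}\lto t_kb+\zeta'$ with $\|\zeta'\|^2=t_k$. Since $\zeta'$ is a centered function of $(e_0,\zeta)$, its first chaos component lies in their span. It is orthogonal to $\zeta$, so this component is a multiple of $e_0$. The higher chaoses consist of parallel networks. Thus $\zeta'\in\mathcal N$.

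In the spectral reading, the orthogonal vectors $b,\zeta',e_1$ are now free semicircular elements. Hence $A^{(k)}$ converges to a copy of the operator $a$ in \eqref{eq:a}, with $t=t_k$ and $\sqrt t\xi=\zeta'$. By Lemma \ref{lem:spec}(a), step (b) applies to $\hat b=f(a)$ and $u=t_kb+\zeta'$. Also $\tau(f(a))=\tau(b)=0$. By Lemma \ref{lem:calc}(a,c), $H^{(k+1)}\lto s_{k+1}b+\zeta''$ with $\|\zeta''\|^2=s_{k+1}$. The vector $\zeta''$ lies in the Fock space over the span of $b,\zeta',e_1$ and is orthogonal to $\mathbf1$, $b$ and $\zeta'$. It is therefore a multiple of $e_1$ plus a sum of series networks. So $\zeta''\in\mathcal G$, which completes the induction.

The limit law now follows from Lemma \ref{lem:calc}(b) and permutation invariance. Lemma \ref{lem:calc}(a,c), applied to $1/g$ and $\log g$, gives \eqref{eq:pred}, because $\tau(\sigma g(a)^{-1})=1$ and all the normalized traces are bounded.

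(d) The scalars. We have $\sT_r(0)\ge0$, and
\begin{equation}\label{eq:Tprime}
\sT_r'(s)=\frac{\E[\Var(\beta\mid\sy_s)^2]}{(1-r)m(s)^2}-1\ge0 .
\end{equation}
By Lemma \ref{lem:spec}(c), the map $\sS_\delta\circ\sT_r$ is continuous and non-decreasing, with values in $[\delta,\bar\sigma^2\delta]$. Its iterates from $0$ increase to its smallest fixed point.
\end{proof}

\section{Optimality}\label{sec:opt}

We now show that no method improves on Algorithm \ref{alg}. Define
\[
\kappa(\varepsilon)=\inf_{c\ge0}\Big\{(1-\varepsilon)\,\E(|Z|-c)_+^4+\varepsilon(c^4+6c^2+3)\Big\}.
\]
This function is non-decreasing and tends to zero with $\varepsilon$. Our sparsity condition is
\begin{equation}\label{eq:cond}
\chi(\nu)\,\kappa(\varepsilon)<1\qquad\text{or}\qquad\varepsilon\le\varepsilon_0,
\end{equation}
where $\varepsilon_0>0$ is an absolute constant fixed in Lemma \ref{lem:unique}. The value of $\varepsilon_0$ given by our proof is very small. Table \ref{tab} lists cases covered by the first inequality.

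\begin{table}[h]
\centering
\caption{Ranges in which $\chi(\nu)\kappa(\varepsilon)<1$.}\label{tab}
\begin{tabular}{ccc|ccc}
\hline
$\varepsilon\le$ & $\nu\le$ & condition number $\le$ & $c$ used & $\chi\le$ & $\kappa\le$\\\hline
$1$ & $0.20$ & $7/3$ & $0$ & $0.30$ & $3$\\
$0.01$ & $0.40$ & $9$ & $1.5$ & $3.35$ & $0.28$\\
$0.002$ & $0.45$ & $19$ & $2$ & $9.22$ & $0.10$\\\hline
\end{tabular}
\end{table}

The false positive rate (FPR) of a method is the expected number of selected non-edges divided by the expected number of non-edges. The true positive rate (TPR) is defined in the same way for edges. Let $\ROC_s(\alpha)$ be the largest power of a level $\alpha$ test, based on $\sy_s$, of $\beta=0$ against $\beta\sim\pi(\cdot\mid\beta\ne0)$.

\begin{theorem}\label{thm:opt}
In the model of Section \ref{sec:model}, assume \eqref{eq:cond}. For every $\delta>0$, \eqref{eq:fp} has a unique non-negative solution $(s_*,t_*)$, and $s_K\to s_*$ geometrically. For every law of the multipliers $\rho_l$, the following hold as $p\to\infty$.
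\begin{enumerate}
\item[(i)] Information: $I(\beta_{12};\bY)\to I_\pi(s_*)$, and
\[
\frac2{p^2}I(B;\bY)\to I_*:=I_\pi(s_*)+J(t_*,\delta)-\frac12\log\big(1+\nu^2(s_*+t_*)\big).
\]
\item[(ii)] Selection: let $\varepsilon<1$ and $\alpha\in(0,1)$. Every method with $\limsup\mathrm{FPR}\le\alpha$ has $\limsup\mathrm{TPR}\le\ROC_{s_*}(\alpha)$. With a suitable cutoff, Algorithm \ref{alg} has $\mathrm{FPR}\to\alpha$ and $\mathrm{TPR}\to\ROC_{s_K}(\alpha)$.
\item[(iii)] Estimation: every estimator has $\liminf p^{-1}\E\|\widehat\Omega-\Omega\|_F^2\ge m(s_*)$. For Algorithm \ref{alg} the limit is $m(s_K)$.
\end{enumerate}
As $K\to\infty$, the limits for Algorithm \ref{alg} in (ii) and (iii) tend to the stated bounds.
\end{theorem}

The proof uses the algorithm twice. Since it predicts new observations well, the sample cannot hold too much information about $B$. Since it estimates hidden edges well, the sample cannot hold too little. The two bounds agree when the solution of \eqref{eq:fp} moves continuously with $r$ and $\delta$. We therefore begin with uniqueness.

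\begin{lemma}\label{lem:unique}
There is an absolute constant $\varepsilon_0>0$ such that, under \eqref{eq:cond}, the map $\sS_\delta\circ\sT_r$ has exactly one fixed point for all $\delta\ge0$ and $r\in[0,1)$. It is a contraction near that point.
\end{lemma}

\begin{proof}
Since $\sS_0=0$, we may assume $\delta>0$. Let $s$ be a fixed point and $t=\sT_r(s)$. Put $\mu=\sqrt s\beta$ and $V=\Var(\mu\mid\mu+Z)$. By \eqref{eq:fp}, the quantity $\theta$ of Lemma \ref{lem:spec}(c) equals $(1-r)\E V$. By \eqref{eq:Tprime},
\begin{equation}\label{eq:slope}
\sT_r'(s)\le(1-r)\,\E V^2/\theta^2 .
\end{equation}
Let $\hat\mu$ be the soft-thresholding of $\mu+Z$ at level $c$. If $\mu=0$, then $|\hat\mu-\mu|=(|Z|-c)_+$. If $\mu>0$, the three ranges of $\mu+Z$ each give $|\hat\mu-\mu|\le|Z-c|$, and the case $\mu<0$ is symmetric. Since $V\le\E[(\hat\mu-\mu)^2\mid\mu+Z]$, Jensen's inequality gives $\E V^2\le\kappa(\varepsilon)$.

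The first bound in Lemma \ref{lem:spec}(c), multiplied by \eqref{eq:slope}, is thus at most $\chi(\nu)\kappa(\varepsilon)$. For the second bound, note that $V=\Var(Z\mid\mu+Z)$, so $\E V^5\le\E Z^{10}=945$. H\"older's inequality gives $(1-r)\E V^2\le945^{1/4}\theta^{3/4}$. If $\theta<1/2$, the product is then at most $945^{1/4}C_0\theta^{1/12}$. As $\theta\le\kappa(\varepsilon)^{1/2}$, we can choose an absolute $\varepsilon_0$ such that $\varepsilon\le\varepsilon_0$ makes $\theta<1/2$ and this product less than one.

Both $\theta$ and $\sT_r'$ are continuous. So under \eqref{eq:cond} the map is a contraction near each of its fixed points. The continuous function $\sS_\delta(\sT_r(s))-s$ is then strictly decreasing near each of its zeros, and hence has only one.
\end{proof}

Write $s(r,\delta)$ for the fixed point and $t(r,\delta)=\sT_r(s(r,\delta))$.

\begin{lemma}\label{lem:area}
Under \eqref{eq:cond}, the functions $s(r,\delta)$ and $t(r,\delta)$ are continuous, and
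\[
\int_0^\delta\cK\big(t(0,\delta'),\delta'\big)\,d\delta'=I_*=\int_0^1I_\pi\big(s(r,\delta)\big)\,dr .
\]
\end{lemma}

\begin{proof}
The fixed point is unique and locally bounded, and the map is jointly continuous, so $s$ and $t$ are continuous. They are non-decreasing in $r$ and $\delta$, because $\sT_r$ increases with $r$ and $\sS_\delta$ with $\delta$. Consider
\[
\Phi(s,t,r,\delta)=(1-r)I_\pi(s)+J(t,\delta)-\tfrac12\log\big(1+\nu^2(s+t)\big).
\]
By Lemma \ref{lem:spec}, $\Phi$ is continuously differentiable, and \eqref{eq:fp} says that $\partial_s\Phi=\partial_t\Phi=0$. Let $\Phi^*(r,\delta)$ be its value at the fixed point. The chain rule for continuous monotone paths gives
\[
\partial_\delta\Phi^*=\cK(t(r,\delta),\delta),\qquad\partial_r\Phi^*=-I_\pi(s(r,\delta)).
\]
We have $\Phi^*(0,0)=0$ and $\Phi^*(0,\delta)=I_*$, which proves the first equality. As $r\to1$, $s$ stays bounded and $t\ge\sT_r(0)\to\infty$. By Lemma \ref{lem:spec}(a), $\Phi^*(r,\delta)\to0$. This proves the second.
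\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Uniqueness and the geometric rate follow from Lemma \ref{lem:unique} and Theorem \ref{thm:se}.

(a) Upper bound. By data processing and the chain rule,
\[
I(B;\bY)\le\sum_{l=0}^{n-1}I(B;x_{l+1}\mid x_1,\dots,x_l).
\]
Term $l$ is at most $\E\,\KL(N(0,\Sigma)\|N(0,\widehat\Sigma))$ for any estimate $\widehat\Sigma$ built from $x_1,\dots,x_l$. The choice $\widehat\Sigma=I$ bounds every term by ${\cal O}(p)$. For $l=\lfloor\delta'p\rfloor$ with $\delta'>0$, use \eqref{eq:pred} with $r=0$ and let $k\to\infty$. This shows that $2/p$ times term $l$ has upper limit at most $\cK(t(0,\delta'),\delta')$. The reverse Fatou lemma and Lemma \ref{lem:area} give
\begin{equation}\label{eq:upper}
\limsup\frac2{p^2}I(B;\bY)\le I_* .
\end{equation}

(b) Lower bound. Reveal each pair other than $\{1,2\}$ with probability $r$. Let $\iota_p(r)$ be the mutual information between $\beta_{12}$ and the combination of $\bY$ with the revealed positions and values. It is non-decreasing in $r$. Order the pairs by independent uniform times and apply the chain rule in this order. Since the weights are independent and the model is permutation invariant,
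\[
I(B;\bY)=\binom p2\int_0^1\iota_p(r)\,dr .
\]
Mutual information is lower semicontinuous under convergence in law. By data processing and Theorem \ref{thm:se}, $\liminf\iota_p(r)\ge I_\pi(s_k)$ for every $k$. Hence
\begin{equation}\label{eq:lower}
\liminf\iota_p(r)\ge I_\pi(s(r,\delta)),\qquad0\le r<1 .
\end{equation}
Fatou's lemma, Lemma \ref{lem:area} and \eqref{eq:upper} now give $2p^{-2}I(B;\bY)\to I_*$.

(c) A single edge. Fix $r_0\in(0,1)$. Subtract the Fatou bound on $[r_0,1]$ from \eqref{eq:upper} to get
\[
r_0\limsup\iota_p(0)\le\limsup\int_0^{r_0}\iota_p(r)\,dr\le\int_0^{r_0}I_\pi(s(r,\delta))\,dr .
\]
Divide by $r_0$ and let $r_0\to0$. Together with \eqref{eq:lower} at $r=0$, this gives $I(\beta_{12};\bY)=\iota_p(0)\to I_\pi(s_*)$ and proves (i).

(d) Decisions. Let $(i,j)$ be a uniformly random pair, and let $D_p$ be the output of a method at this pair. For selection, $D_p$ is the indicator that the pair is selected. For estimation, it is $\sqrt p\,\widehat\Omega_{ij}$ clipped to the convex hull of the support of $\pi$, which can only reduce the error. By Theorem \ref{thm:se}, we can let $k_p\to\infty$ so slowly that $(\beta_{ij},\sqrt pH^{(k_p)}_{ij})$ converges in law to $(\beta,\sy_{s_*})$. Let $(\beta,\sy_{s_*},D)$ be any subsequential limit in law after $D_p$ is appended. Lower semicontinuity and data processing give
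\[
I(\beta;\sy_{s_*},D)\le\lim I(\beta_{12};\bY)=I(\beta;\sy_{s_*}).
\]
So $D$ is independent of $\beta$ given $\sy_{s_*}$. In other words, it is a randomized decision rule for the scalar problem. This proves the bounds in (ii) and (iii).

The limits for Algorithm \ref{alg} follow from Theorem \ref{thm:se} and the Neyman--Pearson lemma. Indeed $\eta_s$ is bounded and continuous, and $\Lambda_s$ is strictly convex, so the boundary of the rejection region has at most two points. Finally $m(s)$ and $\ROC_s(\alpha)$ are continuous in $s>0$.
\end{proof}

\section{Conclusion}

For random precision matrices that satisfy \eqref{eq:cond}, and at every ratio $n/p$, the best achievable edge selection is described by one number $s_*$. A short iteration of entrywise and spectral shrinkage comes arbitrarily close to it. The number is the same for all Gaussian scale mixtures. In this model, therefore, any loss that a method suffers on multivariate $t$ data can be avoided. The curve $\ROC_{s_*}$ bounds CONCORD and the graphical lasso at every choice of penalty.

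Condition \eqref{eq:cond} enters only through Lemma \ref{lem:unique}, and we do not know whether it can be dropped. The algorithm needs the law $\pi$, and our results give no rate in $p$. Fixed graphs, graphs of bounded degree and non-elliptical data are not covered.

\appendix
\section*{Supplementary Materials}

\section{The spectral problem: proof of Lemma \ref{lem:spec}}

We realize \eqref{eq:a} as the limit of an auxiliary model whose posterior is log-concave. In this section $B$ denotes the signal of that model, and constants $C$ may depend on $\nu$.

Give the symmetric matrices the inner product $\la X,Y\ra_*=\frac p2\tr(XY)$, with norm $|\cdot|_*$. A standard Gaussian vector $G$ in this space is a GOE matrix. Fix $2\nu<c_1<c_2<1$. Let $U(x)=(|x|-c_1)_+^3/(c_2-|x|)$ for $|x|<c_2$, and $U=\infty$ otherwise. This function is convex. Draw $B$ with density proportional to $\exp(-|B|_*^2/(2\nu^2)-\tr U(B))$. Put $\Omega=I+B$ and $\Sigma=\Omega^{-1}$, and observe
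\[
L=tB+\sqrt t\,G,\qquad x_1,\dots,x_n\sim N(0,\Sigma).
\]
With $h=\nu^{-2}+t$ and $A=L-p^{-1}\sum_lx_lx_l^T$, the posterior is
\begin{equation}\label{eq:post}
\mu_A(dB)\propto\exp\Big(-\frac h2|B|_*^2+\la A,B\ra_*+\frac n2\log\det(I+B)-\tr U(B)\Big)\,dB .
\end{equation}
This formula defines an $h$-strongly log-concave measure for every symmetric $A$. We write $\E_A$ for its expectation.

Since $\|\nu G\|\op\to2\nu$, the prior is within $o(1)$ in total variation of the law of $\nu G$. By asymptotic freeness \cite{AGZ}, $(B,G,A)$ converges in probability to $(b,\xi,a)$ in non-commutative distribution. The operator norms are bounded with probability tending to one.

\subsection{Posterior means: part (a)}

The logarithmic Sobolev and transport inequalities for strongly log-concave measures \cite{OV} give, in the metric $|\cdot|_*$,
\begin{equation}\label{eq:W2}
W_2(\mu_A,\mu_{A'})\le|A-A'|_*/h .
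\end{equation}
So the maps $A\mapsto\E_AB$ and $A\mapsto\E_A\Sigma$ are $C$-Lipschitz in Frobenius norm. They commute with orthogonal conjugation. Sign changes of eigenvectors show that their values are diagonal in an eigenbasis of $A$. Exchanging two eigenvectors then shows that $\E_AB=\phi_A(A)$, where $\phi_A$ belongs to the class $\mathcal C$ of $C$-Lipschitz functions with values in $[-c_2,c_2]$.

This class is compact under local uniform convergence. Hence $\|B-\phi(A)\|^2\to\tau[(b-\phi(a))^2]$ uniformly over $\mathcal C$, in probability. It follows that
\[
\min_{\phi\in\mathcal C}\tau[(b-\phi(a))^2]\le\liminf\E\|B-\E_AB\|^2\le\limsup\E\|B-\E_AB\|^2\le\cE(t,\delta).
\]
The last inequality holds because the posterior mean does at least as well as every bounded continuous function of $A$. The left side is at least $\cE(t,\delta)$, so all these quantities are equal and $f$ can be taken in $\mathcal C$. By Pythagoras, $\E\|f(A)-\E_AB\|^2\to0$. The same argument applies to $\Sigma$, with the class $\mathcal C'$ of $C$-Lipschitz functions with values in $[(1+c_2)^{-1},(1-c_2)^{-1}]$. It gives $g\in\mathcal C'$ and
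\begin{equation}\label{eq:g}
\E\|g(A)-\E_A\Sigma\|^2\to0 .
\end{equation}

The orthogonality in (a) is the limit of $\E\tr((B-\E_AB)L)=0$. More samples cannot increase the posterior error, so $\cE$ is non-increasing in $\delta$. Next, $\cK$ is the minimum of
\[
\tau\big[\log\phi(a)+\sigma\phi(a)^{-1}-\log\sigma-1\big]\ge0
\]
over positive $\phi$, and it is attained at $g$. Thus $\cE$ and $\cK$ are minima, over the compact classes $\mathcal C$ and $\mathcal C'$, of jointly continuous functions of $(\phi,t,\delta)$. They are therefore continuous. As $t\to\infty$, $a/t\to b$ in norm, uniformly for bounded $\delta$. The choice $\phi(a)=(1+a/t)^{-1}$ shows that $\cK\to0$.

For $\delta=0$, $b$ is a multiple of $a$ plus a semicircular element of variance $1/h$ that is free from $a$. Hence $\cE(t,0)=1/h$ and $\sS_0=0$.

\subsection{The information in one more sample: part (b)}

Let $Q_A$ be the law of $\Sigma^{1/2}z$, where $B\sim\mu_A$ and $z\sim N(0,I)$ are independent. We first show that, uniformly over $A$ of bounded operator norm,
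\begin{equation}\label{eq:gauss}
\KL\big(Q_A\,\|\,N(0,\E_A\Sigma)\big)=o(p).
\end{equation}
Round the eigenvalues of $A$ to a grid of mesh $\epsilon$, and call the result $A'$. Its number of eigenspaces is bounded independently of $p$. By \eqref{eq:W2}, with the same $z$ for both measures, $W_2(Q_A,Q_{A'})\le C\epsilon\sqrt p$.

Let $\Gamma=N(0,\E_{A'}\Sigma)$. Both $Q_{A'}$ and $\Gamma$ are invariant under separate rotations of the eigenspaces of $A'$. Let $\Pi$ project on one such space, of dimension $d$. The two laws give $|\Pi x|^2$ the same mean, which is at least $d/C$. Under $Q_{A'}$,
\[
\Var|\Pi x|^2=2\,\E_{A'}\tr\big[(\Pi\Sigma)^2\big]+\Var_{A'}\tr(\Pi\Sigma)\le Cd,
\]
by the Poincar\'e inequality for $\mu_{A'}$. The same bound holds under $\Gamma$. So, under both laws, $|\Pi x|$ is within $C$ of the same constant in $L^2$. Coupling the directions in each eigenspace gives $W_2(Q_{A'},\Gamma)={\cal O}(1)$ for fixed $\epsilon$.

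By convexity, the Fisher information of $Q_A$ is at most $Cp$. So is its relative Fisher information $\mathcal I$ with respect to $\Gamma$. The HWI inequality \cite{OV} states that $\KL(Q_A\|\Gamma)\le W_2(Q_A,\Gamma)\sqrt{\mathcal I}$ when $\Gamma$ is log-concave. This is at most $C\epsilon p+o(p)$. Replacing $\Gamma$ by the Gaussian with the covariance of $Q_A$ can only decrease the divergence. Since $\epsilon$ is arbitrary, \eqref{eq:gauss} follows.

Writing mutual information as a difference of entropies, we have
\[
I(B;x_{n+1}\mid L,x_1,\dots,x_n)=\tfrac12\E\big[\log\det\E_A\Sigma-\log\det\Sigma\big]-\E\,\KL\big(Q_A\|N(0,\E_A\Sigma)\big).
\]
The quantities inside both expectations are at most $Cp$ in absolute value, for all $A$. By \eqref{eq:g} and \eqref{eq:gauss}, the right side is $\frac p2\cK(t,\delta)+o(p)$ whenever $n/p\to\delta$.

Now let $J_p(t,\delta)=2p^{-2}I(B;L,x_1,\dots,x_{\lfloor\delta p\rfloor})$. The chain rule and dominated convergence give
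\[
J_p(t,\delta)-J_p(t,0)\to\int_0^\delta\cK(t,\delta')\,d\delta' .
\]
By \cite{GSV}, $\partial_tJ_p=\frac12\E\|B-\E_AB\|^2$, which converges boundedly to $\cE/2$. At $\delta=0$ this gives $J_p(t,0)\to\frac12\log(1+\nu^2t)$, so $J_p\to J$. At general $\delta$ it gives $J(t,\delta)-J(0,\delta)=\frac12\int_0^t\cE(t',\delta)\,dt'$. This proves (b).

\subsection{The slope: part (c)}

Let $\delta>0$. Let $R$ be the covariance operator of $\mu_A$ for the inner product $\la\cdot,\cdot\ra_*$. For a random operator $O$ on the symmetric matrices, write $\la O\ra$ for its expected trace divided by $p(p+1)/2$. Then $\cE_p:=\la R\ra\to\cE$, and $\partial_t\cE_p=-\la R^2\ra$ by \cite{PP}.

The potential in \eqref{eq:post} has Hessian $h+\delta_p\Sigma\otimes\Sigma+\mathcal U$. Here $\delta_p=n/p$, the operator $\Sigma\otimes\Sigma$ maps $\Delta$ to $\Sigma\Delta\Sigma$, and $0\preceq\mathcal U\preceq\frac2pU''(\|B\|\op)$. Since $(U'')^2e^{-U}$ is bounded, $\E\|\mathcal U\|\op^2\to0$. The density and its gradient vanish on the boundary of the support. Hence the Cram\'er--Rao inequality bounds $R$ below by the inverse of the mean Hessian. The Brascamp--Lieb inequality \cite{BL} bounds $R$ above by the mean of the inverse Hessian. Since $y\mapsto y/(hy+\delta_p)$ is operator concave, we obtain
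\[
\big(h+\E_A[\delta_p\Sigma\otimes\Sigma+\mathcal U]\big)^{-1}\preceq R\preceq\big(h+\delta_p(\E_A[\Omega\otimes\Omega])^{-1}\big)^{-1}.
\]
So the operator $X=R^{-1}-h$ is positive definite and satisfies
\[
X\preceq\E_A[\delta_p\Sigma\otimes\Sigma+\mathcal U],\qquad X^{-1}\preceq\E_A[\Omega\otimes\Omega]/\delta_p .
\]
The trace of a power at least one is monotone and convex on positive operators. Therefore, uniformly in $t$,
\begin{equation}\label{eq:mom}
\la X^q\ra\le\delta^q\tau(\sigma^q)^2+o(1),\qquad1\le|q|\le2 .
\end{equation}

Put $S_p=1/\cE_p-h$, so that $(h+S_p)^{-1}=\la(h+X)^{-1}\ra$. The function $(h+x)^{-1}$ is convex in $x$ and concave in $1/x$. Jensen's inequality gives
\[
1/\la X^{-1}\ra\le S_p\le\la X\ra .
\]
With \eqref{eq:mom} and $\tau(\sigma^{-1})=1$, this yields $\delta-o(1)\le S_p\le\bar\sigma^2\delta+o(1)$.

Let $x=X/S_p$ and $\theta_p=S_p\cE_p\in(0,1)$. Then $R/\cE_p=(1-\theta_p+\theta_px)^{-1}$, and
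\begin{equation}\label{eq:Sp}
\partial_tS_p=\big\la(R/\cE_p-1)^2\big\ra=\theta_p^2F,\qquad F=\Big\la\frac{(1-x)^2}{(1-\theta_p+\theta_px)^2}\Big\ra\ge0 .
\end{equation}
By convexity, $(1-\theta_p+\theta_px)^{-2}\le1-\theta_p+\theta_px^{-2}$. We also know that $\la x\ra\ge1$ and $\la x^{-1}\ra\ge1$. Hence
\[
F\le(1-\theta_p)\big(\la x^2\ra-1\big)+\theta_p\big(\la x^{-2}\ra-1\big).
\]
By \eqref{eq:mom}, $\la x^2\ra\le\tau(\sigma^2)^2+o(1)$ and $\la x^{-2}\ra\le\bar\sigma^4(1+\nu^2)^2+o(1)$. By \eqref{eq:const}, $\bar\sigma^2(1+\nu^2)\le\tau(\sigma^2)$. So $F\le\chi(\nu)+o(1)$.

Now suppose that $\theta_p\le1/2$. The fraction in \eqref{eq:Sp} is at most $4$ on eigenvalues $x\le1$. On eigenvalues $x\ge1$ it is at most $\min(x,1/\theta_p)^2\le\theta_p^{-2/3}x^{4/3}$. Thus
\[
\partial_tS_p\le\big(4+\tau(\sigma^{4/3})^2+o(1)\big)\,\theta_p^{4/3}.
\]
The moment $\tau(\sigma^{4/3})$ increases with $\nu$ by convexity. It is finite at $\nu=1/2$, because the semicircle density vanishes like a square root. This defines the absolute constant $C_0$. Integrating the bounds over intervals of $t$ and letting $p\to\infty$ proves (c). \qed

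\section{Networks: proof of Lemma \ref{lem:calc}}

\subsection{Product rules}

Formula \eqref{eq:P} makes sense for any colored multigraph with terminals and no loops. If no non-terminal vertex is isolated, the result is bounded in $L^2$. Indeed, two labelings give orthogonal terms unless they use the same set of labels.

To multiply two such sums, group the pairs of labelings by which vertices receive equal labels, and call those vertices \emph{shared}. By Wick's formula \cite{Janson}, we then sum over partial pairings between edges of the first graph and edges of the second that have the same color and endpoints. Paired edges are deleted. Let $Q$ be the set of summed vertices that become isolated, and $q=|Q|$. Each of them contributes a factor $p(1+o(1))$. All vertices of $Q$ and all their neighbors are shared. We also use the fact that every vertex of a network lies on a simple path from source to sink.

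\emph{Entrywise products.} Consider a term of $P_\alpha(i,j)P_{\alpha'}(i,j)$ with $d$ shared non-terminal vertices. The remaining graph has $v(\alpha)+v(\alpha')-d-q$ non-terminal vertices, so the term has $L^2$ norm ${\cal O}(p^{(q-d)/2})$. Here $q\le d$. Equality means that $Q$ is a union of components of each network with its terminals removed, and that these components are matched isomorphically. Any other paired edges join the two terminals. The surviving terms are thus the pairings of parallel factors of $\alpha$ with parallel factors of $\alpha'$, weighted by their inner products. This is Wick's formula for the product $\alpha\cdot\alpha'$ in the entrywise reading. With $P_{\mathbf1}=1$, we get
\begin{equation}\label{eq:had}
P_\alpha(i,j)P_{\alpha'}(i,j)-P_{\alpha\cdot\alpha'}(i,j)\to0\quad\text{in }L^2 .
\end{equation}

\emph{Matrix products.} Let $\alpha=\alpha_1\cdots\alpha_k$ and $\alpha'=\alpha'_1\cdots\alpha'_{k'}$ be the series decompositions. In the spectral reading their product is
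\begin{equation}\label{eq:free}
\alpha*\alpha'=\sum_{l=0}^{\min(k,k')}\Big(\prod_{u=1}^l\la\alpha_{k+1-u}^T,\alpha'_u\ra\Big)\ \alpha_1\cdots\alpha_{k-l}\,\alpha'_{l+1}\cdots\alpha'_{k'},
\end{equation}
where the empty composition is $\mathbf1$. For $k=1$ this is the definition of the operators, and the general case follows by induction. We claim that
\begin{equation}\label{eq:mat}
\E\|M_\alpha M_{\alpha'}-M_{\alpha*\alpha'}\|^2\to0 .
\end{equation}

Entry $(i,j)$ of the product is $p^{-1}\sum_{o\ne i,j}P_\alpha(i,o)P_{\alpha'}(o,j)$. The middle vertex $o$ is always shared. Consider a term with $d$ further shared vertices. If $i\ne j$, it has $v(\alpha)+v(\alpha')+1-d$ summed vertices, and its $L^2$ norm is ${\cal O}(p^{-1/2}p^{(q-d)/2})$. If $i=j$, the vertex $i$ is one of the $d$, there is one more summed vertex, and the norm is ${\cal O}(p^{(q-d)/2})$. In both cases, terms with $q<d$ are negligible in \eqref{eq:mat}.

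If $Q$ is empty, the only surviving term has $d=0$, and it is the term $l=0$ of \eqref{eq:free}. Suppose that $Q$ is not empty. The network $\alpha$ is connected and its source is not in $Q$. So some shared vertex lies outside $Q$, and $q\le d$. If $q=d$, there is exactly one such vertex $u$, and every edge that leaves $Q$ ends at $u$. Then $o\in Q$: otherwise a simple path from source to sink in $\alpha$ through a vertex of $Q$ would visit $u$ twice.

It follows that $u$ is the source of $\alpha$ or one of its series junctions, and that $Q$ is the set of vertices after $u$. Likewise $u$ is the sink or a junction of $\alpha'$, and $Q$ is the set of vertices before it. The pairing is an isomorphism from the reversed last $l$ factors of $\alpha$ to the first $l$ factors of $\alpha'$. No other edges can be paired. Counting these isomorphisms gives term $l$ of \eqref{eq:free}. Both networks are used up exactly when $i=j$, and this gives the multiple of $I$. This proves \eqref{eq:mat}.

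\subsection{Passing to the limit}

(a) We have $M_y^T=M_{y^T}$, and $M_\alpha$ has zero diagonal. Taking traces in \eqref{eq:mat} gives $p^{-1}\tr(M_y^TM_{y'})\to\la y,y'\ra$ in probability for finite combinations $y,y'$. All claims in (a) follow by approximation.

(b) By hypercontractivity, \eqref{eq:had} holds in every $L^q$. So the joint moments of the $P_\alpha(i,j)$ converge to those of the entrywise reading. For non-parallel networks the limits are Gaussian, which gives convergence in law. By \eqref{eq:had} again, every other $P_\alpha(i,j)$ differs by $o(1)$ from the corresponding polynomial in these. Hence any finite family converges in law and in moments.

Choose finite combinations $x_l',y\in\cH$ close to $x_l$ and to $\phi(x_1,\dots,x_d)$. The first claim of (b) follows by Markov's inequality, since $\|X_l-M_{x_l'}\|$ is small. For the second,
\[
\E\big\|\phi[M_{x_1'},\dots,M_{x_d'}]-M_y\big\|^2\to\E\big(\phi(x_1',\dots,x_d')-y\big)^2 .
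\]
Since $\phi$ is Lipschitz, this limit is small, and so is the effect of replacing $M_{x_l'}$ by $X_l$.

(c) Self-adjoint elements of a tracial algebra satisfy $\|\phi(x)-\phi(y)\|\le\mathrm{Lip}(\phi)\|x-y\|$ in $L^2(\tau)$. So it is enough to treat $X_1=M_x$ for a finite combination $x=x^T$. Allow complex coefficients and fix $z\notin\mathbb R$. Since $x$ is bounded, there is a polynomial $\psi$ with $\|(x-z)\psi(x)-\mathbf1\|<\epsilon$. By \eqref{eq:free}, $\psi(x)$ is a finite combination. By \eqref{eq:mat}, $\|(M_x-z)M_{\psi(x)}-I\|<2\epsilon$ with probability tending to one. Multiplying by the resolvent gives
\[
\|M_{\psi(x)}-(M_x-z)^{-1}\|<2\epsilon/|\mathrm{Im}\,z|,
\]
and likewise $\|\psi(x)-(x-z)^{-1}\|<\epsilon/|\mathrm{Im}\,z|$. Hence $(M_x-z)^{-1}\lto(x-z)^{-1}$. Linear combinations of the functions $(\cdot-z)^{-1}$ are uniformly dense in $C_0(\mathbb R)$, which proves (c). \qed

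\end{document}
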